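# The Exact Reconstruction Error of Stateless Output Perturbation for Independent Records with Correlated Attributes

Claude

*Autonomous unpublished manuscript*

**Abstract.** A curator holds $n$ records and answers subset-sum queries on a fixed number of $[0,1]$-valued attributes, with error at most $\tau$ and with no memory of earlier queries. An adversary holds other attributes of the same individuals. We assume that individuals are independent and identically distributed, and allow any dependence among their attributes. For every $\tau$ with $\sqrt{n\log n}\ll\tau\ll n$, we determine the limiting expected error of the best adaptive polynomial-time adversary against the best curator. The limit does not depend on $\tau$ and is given by an optimization problem about a single record. For instance, it is zero when the curator holds one attribute and the adversary knows it up to independent additive noise of any fixed distribution.

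## 1 Introduction

A curator who uses *output perturbation* computes the true answer to each statistical query and reports a nearby number. A basic task in Statistical Disclosure Control is to say how much of the database such answers disclose.

For sums over subsets of $n$ records, the standard answer is a threshold. Perturbation $o(\sqrt n)$ lets an efficient adversary reconstruct almost everything. Perturbation slightly above $\sqrt n$ can hide a uniformly random database from every efficient adversary [3]. The second statement, however, concerns an adversary who knows nothing about the individuals. A real adversary may know their ages or occupations, or have a rough estimate of the confidential value itself.

Merener [14] extended the reconstruction attack to real-valued databases and closed with three directions for further work. He suggested giving the adversary auxiliary information, exploiting correlation among attributes, and studying the utility of sanitizers whose perturbation is too large for the attack.

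We treat these as one question. Suppose that the perturbation is above the classical threshold, that the answers remain accurate to within $o(n)$, and that the adversary holds attributes correlated with those of the curator. How much can the curator still hide? We answer it exactly, as $n\to\infty$, for independent and identically distributed individuals. As in [14], the sanitizer is *stateless*: its answer depends on the data and the query, but not on earlier queries. Unlike the adversary of [14], ours is adaptive.

### 1.1 Related work

Dinur and Nissim [3] gave a polynomial-time attack on perturbation $o(\sqrt n)$ and an exponential-time attack on perturbation $o(n)$. The efficient attack was later made more robust [4] and faster [7], and was extended to real values [14] and to statistics defined through public attributes [13]. None of these efficient attacks passes the scale $\sqrt n$.

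Other results concern adversaries who know all records but one, such as the attack of Haitner, Mazor, Silbak and Tsfadia [10] on answers that are rarely accurate. Sharp results have recently been obtained for worst-case linear queries without auxiliary information [9], and for reconstructing a high-dimensional record from a differentially private release [2].

The closest earlier work is by Dwork, Naor and Vadhan [5]. They showed that a stateless mechanism cannot answer many more than $n^2$ counting queries with nontrivial accuracy and remain differentially private, whereas mechanisms with memory can answer exponentially many [11]. The insight that statelessness is a weakness is theirs. Their conclusion is a failure of differential privacy, which does not say how much of the database a given adversary can recover.

We borrow four ideas:

- Relating derivatives of the expected answer to the data is familiar from fingerprinting and tracing arguments [1, 6].
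- The outer loop of our attack is the boosting procedure used for regularity and multicalibration [16, 12].
- We use mutual information to control overfitting, as in [15].
- Our optimal curator gives a prepared answer unless it is too far from the truth, a device from [3].

### 1.2 This work

Consider one individual. Let $X$ be the curator's record, let $D\in[0,1]^k$ be the part of $X$ that can be queried, and let $Z$ be the adversary's record. We call a synthetic value $C$ a *calibrated release* if the curator can generate it from $X$ alone and $E[D\mid C,Z]=C$. In words, $Z$ does not help someone who has seen $C$ to improve it as an estimate of $D$.

Fix $k$ and any joint law of $(X,Z)$, draw $n$ individuals independently, and let $\tau\in\omega(\sqrt{n\log n})\cap o(n)$. Theorem 9 states that the mean squared error per record, for the best adaptive polynomial-time adversary against the best stateless curator, converges to

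$$\mathcal E=\max\{E\|D-C\|^2:\ C\text{ is a calibrated release}\}.$$

A single adversary attains this value, without knowing the joint law or the curator's method. An optimal curator generates one synthetic table, record by record, and answers from it. Theorem 10 gives the corresponding formula for other bounded losses, including the distances of [14].

Three consequences follow in this range of $\tau$ (Corollaries 12 and 13).

- If $X=D$ is one real attribute and some bounded statistic of $Z$ has conditional mean strictly increasing in $D$, the error tends to zero, however weak the dependence.
- If $X=D$ is categorical, the curator can hide only distinctions between categories that induce exactly the same law of $Z$.
- Partial knowledge of $Z$ can help the curator abruptly. In a binary example, the error jumps from zero to a positive constant when the curator's copy of $Z$ becomes as good a predictor of $Z$ as $D$ is.

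The attack builds a table that is calibrated with respect to the adversary's own attributes. This alone is easy and discloses nothing new, since $E[D\mid Z]$ has that property. The main step is to build such a table while using only $o(n)$ bits of information about those attributes. Lemma 5 makes this possible: a stateless sanitizer can be used to turn an extremely noisy copy of a useful correction into a useful correction. In the limit, the resulting table is conditionally independent of $Z$ given $X$, so it is a calibrated release.

### 1.3 Organization of the paper

Section 2 gives the definitions. Section 3 describes the adversary and two properties of its output. Section 4 proves the main theorems and evaluates the formula in examples. Section 5 discusses the assumptions. Lemma 5 is proved in the Appendix (Section 6).

## 2 Preliminaries

**Notation.** We write $[n]=\{1,\dots,n\}$ and use $\|\cdot\|$ for the Euclidean norm of a vector or table. The point of $[-1,1]$ nearest to $t$ is $\mathrm{clip}(t)$. A *sign with mean $t$* is a $\{-1,1\}$-valued random variable with expectation $t$. A *cylinder* is a subset of $\{0,1\}^{\mathbb N}$ determined by finitely many bits.

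Entropy $H$, mutual information $I$ and relative entropy $\mathrm{KL}$ use natural logarithms. A sign with mean $t$ has entropy $\ln2-\ell(t)$ and relative entropy $\ell(t)$ from a uniform sign, where

$$\ell(t)=\sum_{m\ge1}\frac{t^{2m}}{2m(2m-1)},\qquad \frac{t^2}2\le\ell(t)\le t^2. \tag{2.1}$$

If $\zeta=(\zeta_1,\dots,\zeta_n)$ has independent coordinates, then for every random variable $p$ and every distribution $Q$,

$$\sum_i I(\zeta_i;p)\le I(\zeta;p)\le E\,\mathrm{KL}\big(\mathrm{law}(p\mid\zeta)\,\|\,Q\big). \tag{2.2}$$

We use Pinsker's inequality in the following form. If $|f|\le1$, replacing $\zeta_i$ by an independent copy changes $Ef(\zeta_i,p)$ by at most $\sqrt{2I(\zeta_i;p)}$.

**Definition 1.** A *population* $\mathcal P$ is the law of a pair $(X,Z)$, together with a measurable function $D=D(X)\in[0,1]^k$. Here $X$ lies in a standard Borel space and $Z\in\{0,1\}^{\mathbb N}$. We write $W(\cdot\mid X)$ for the conditional law of $Z$. A *database* of size $n$ consists of independent draws $(x_i,z_i)$ from $\mathcal P$, and $d$ is the $n\times k$ table with rows $d_i=D(x_i)$.

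Binary encoding lets $Z$ represent any list of categorical or real attributes. The record $X$ may include attributes that cannot be queried, and it may overlap with $Z$. The population is fixed as $n$ grows.

**Definition 2.** A *sanitizer* with *perturbation* $\tau$ for $d$ is a list $A=(A_1,\dots,A_k)$ of real functions on the subsets of $[n]$ such that

$$\Big|A_b(q)-\sum_{i\in q}d_{ib}\Big|\le\tau\qquad\text{for all }b\in[k],\ q\subseteq[n].$$

A *stateless curator* is a randomized rule, not necessarily efficient, that chooses such an $A$ from $x=(x_1,\dots,x_n)$. Thus $A$ and $z=(z_1,\dots,z_n)$ are conditionally independent given $x$.

**Definition 3.** An *adversary* is a randomized algorithm that receives $1^n$ and $\tau$ and may read bits of $z$. It asks adaptively for values $A_b(q)$ and outputs a table $p\in[0,1]^{n\times k}$. Its *error* is $\frac1nE\|p-d\|^2$, with the expectation over the database and the randomness of both parties.

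Queries, arithmetic operations and biased coin tosses each cost one unit of time.

**Definition 4.** A *calibrated release* for $\mathcal P$ is a random variable $C\in[0,1]^k$, jointly distributed with $(X,Z)$, such that

1. $C$ and $Z$ are conditionally independent given $X$;
2. $E[D\mid C,Z]=C$.

We let $\mathcal E(\mathcal P)$ be the supremum of $E\|D-C\|^2$ over all calibrated releases.

The choice $C=D$ is always calibrated. The choice $C=E[D\mid Z]$ satisfies the second condition, but in general violates the first.

## 3 Specifying the adversary

### 3.1 Amplifying a noisy correction

For $y\in[-1,1]^n$, write $q\sim y$ for the random set that contains each $i$ independently with probability $(1+y_i)/2$.

**Algorithm S**; input $\sigma\in\{-1,1\}^n$ and parameters $a,\rho$; output $c\in[-1,1]^n$; access to an oracle $F$ on subsets of $[n]$.

1. Set $y=a\sigma$.
2. For $i=1,\dots,n$:
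   - Draw $4n^4$ independent sets $q\sim y$, and let $\hat g_i$ be the average of $F(q\cup\{i\})-F(q\setminus\{i\})$.
   - Set $c_i=\mathrm{clip}(\hat g_i)$.
   - Replace $y_i$ by a fresh sign with mean $\mathrm{clip}(\rho\hat g_i)$.

**Lemma 5.** *Let $v,\phi\in[-1,1]^n$, $0<a\le\frac14$ and $0<\rho\le1$. Suppose that $|F(q)-\sum_{i\in q}v_i|\le\tau$ for all $q$. If the $\sigma_i$ are independent signs with means $\rho\phi_i$, then the output of S satisfies*

$$E\langle v,c\rangle\ge a\langle v,\phi\rangle-2a^2n-\frac{5\tau}{\rho}.$$

The proof is in the Appendix. The input has expected inner product only $\rho\langle v,\phi\rangle$ with $v$, whereas the main term for the output does not involve $\rho$. When $\tau\in o(n)$ we can therefore let $\rho$ tend to zero.

### 3.2 The attack

Put $K_L=(L^2+1)^k2^L$, and let $L$ be the largest integer $L\ge4$ such that

$$L\,(2K_L+5L^4)\max(\tau,1)\le n. \tag{3.1}$$

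If there is none, the adversary outputs the zero table. If $\tau\in o(n)$, then $L$ exists for large $n$ and tends to infinity. Set

$$a=L^{-1},\qquad \eta=L^{-2},\qquad \rho=L^{-3},\qquad T=L^4.$$

Given a table $p$, place two individuals in the same *cell* if their rows of $p$ are equal and their records in $z$ agree in the first $L$ bits. If the entries of $p$ are multiples of $\eta$ in $[0,1]$, there are at most $K_L$ cells.

**Algorithm M**; input $1^n$ and $\tau$; output $p$; access to $z$ and $A$.

1. Let $p^0$ be the zero table.
2. For $j=0,\dots,T-1$ and each $b\in[k]$, put $F(q)=A_b(q)-\sum_{i\in q}p^j_{ib}$ and do the following.
   - (a) For each cell $q$ of $p^j$ and all $i\in q$, set $\phi_i=1$ if $F(q)\ge0$, and $\phi_i=-1$ otherwise.
   - (b) Draw independent signs $\sigma_i$ with means $\rho\phi_i$.
   - (c) Run S on $\sigma$ with oracle $F$, obtaining $c$.
   - (d) Draw independent signs $\xi_i$ with means $c_i$, and let $p^{j+1}_{ib}$ be the point of $[0,1]$ nearest to $p^j_{ib}+\eta\xi_i$.
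3. Output $p=p^J$, where $J$ is uniform in $\{0,\dots,T-1\}$.

All entries remain multiples of $\eta$. By (3.1), both $T$ and $K_L$ are at most $n$, so M runs in polynomial time.

### 3.3 Two properties of the output

Define the *calibration defect* of a table by

$$\mathrm{cal}(p)=\sum_{b\in[k]}\ \sum_{\text{cells }q\text{ of }p}\Big|\sum_{i\in q}(d_{ib}-p_{ib})\Big|.$$

The next lemma needs no distributional assumption.

**Lemma 6.** *Fix $d$ and a sanitizer $A$ with perturbation $\tau$, and assume (3.1). There is a distribution $Q$, not depending on $z$, such that for every $z$ the output of M satisfies*

$$E\,\mathrm{cal}(p)\le\frac{4kn}{L},\qquad \mathrm{KL}\big(\mathrm{law}(p)\,\|\,Q\big)\le\frac{kn}{L^2}.$$

*Proof.* In round $j$, let $v^b$ be column $b$ of $d-p^j$, and let $\phi^b,c^b$ be the vectors computed for that column. The oracle $F$ has perturbation $\tau$ for $v^b$. If step (a) chooses the wrong sign for a cell, the sum of $v^b$ over that cell has absolute value at most $\tau$. Hence

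$$\sum_b\langle v^b,\phi^b\rangle\ge\mathrm{cal}(p^j)-2kK_L\tau.$$

Put $G_j=\sum_bE\langle v^b,c^b\rangle$. Applying Lemma 5 conditionally on $p^j$ gives

$$G_j\ge a\big(E\,\mathrm{cal}(p^j)-2kK_L\tau\big)-2ka^2n-\frac{5k\tau}\rho. \tag{3.2}$$

Projection onto $[0,1]$ does not increase the distance to $d$, so

$$E\|d-p^{j+1}\|^2\le E\|d-p^j\|^2-2\eta G_j+\eta^2kn.$$

We have $\|d-p^0\|^2\le kn$ and $T\eta^2=1$. Summing over $j$ gives $\frac1T\sum_jG_j\le kn/(\eta T)=kn/L^2$. Average (3.2) over $j$, divide by $a$, and use (3.1):

$$E\,\mathrm{cal}(p)\le\frac{3kn}L+k(2K_L+5L^4)\tau\le\frac{4kn}L.$$

Now let $Q$ be the law of the output when step (a) is omitted and step (b) draws uniform signs. This modified algorithm never reads $z$. Given the current table and $\sigma$, steps (c) and (d) are identical in the two algorithms. There are $Tkn$ signs drawn in step (b). By (2.1), each contributes at most $\rho^2$ in the chain rule for relative entropy. By data processing, the relative entropy between the outputs is at most $Tkn\rho^2=kn/L^2$. □

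## 4 Results

We first describe calibrated releases by linear conditions on a compact space. Let $Y(X)\in[0,1]^{\mathbb N}$ list the coordinates of $D(X)$ and the numbers $W(B\mid X)$ for all cylinders $B$. We may append to this list any countable family of measurable $[0,1]$-valued functions of $X$.

On the compact metrizable space $\Omega=[0,1]^{\mathbb N}\times[0,1]^k$, let $\delta_b$ and $w_B$ be the coordinates corresponding to $D_b$ and $W(B\mid X)$. Let $c$ be the projection on the second factor. Denote by $\Gamma$ the set of laws of $(Y(X),C)$, as $C$ ranges over calibrated releases.

A probability measure $\nu$ on $\Omega$ belongs to $\Gamma$ if and only if its first marginal is the law of $Y(X)$ and

$$\int(\delta_b-c_b)\,\chi(c)\,w_B\,d\nu=0\quad\text{for all }b,\text{ all continuous }\chi\text{ and all cylinders }B. \tag{4.1}$$

To see this, note that any $\nu$ with this marginal is realized by drawing $C$ from its conditional law given $Y(X)$, using independent randomness. This $C$ satisfies condition 1 of Definition 4. Under that condition, the integral in (4.1) equals $E[(D_b-C_b)\chi(C)1_B(Z)]$. By a monotone class argument, all these expectations vanish exactly when condition 2 holds.

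It follows that $\Gamma$ is convex and weakly compact. In particular, the supremum defining $\mathcal E(\mathcal P)$ is attained.

The next lemma says that, in the limit, M extracts a calibrated release from every stateless curator.

**Lemma 7.** *Let $\tau\in o(n)$, and choose for each $n$ a stateless curator with perturbation $\tau(n)$. Let $p$ be the output of M, let $\iota$ be an independent uniform element of $[n]$, and let $\nu_n$ be the law of $(Y(x_\iota),p_\iota)$. Then:*

*(a) For every continuous $\psi$ on $\Omega$ and every cylinder $B$,*

$$E\big[\psi(Y(x_\iota),p_\iota)\,1_B(z_\iota)\big]-\int\psi\,w_B\,d\nu_n\longrightarrow0.$$

*(b) Every weak limit point of $(\nu_n)$ belongs to $\Gamma$.*

*Proof.* Take $n$ large enough that $B$ depends only on the first $L$ bits, and assume $|\psi|\le1$. Condition on $(x,A)$. The $z_i$ are then independent, with laws $W(\cdot\mid x_i)$. By Lemma 6 and (2.2), in this conditional space

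$$\sum_iI(z_i;p)\le\frac{kn}{L^2}.$$

Pinsker's inequality and Cauchy–Schwarz give

$$\frac1n\sum_i\Big|E\big[\psi(Y(x_i),p_i)\big(1_B(z_i)-W(B\mid x_i)\big)\big]\Big|\le\frac1n\sum_i\sqrt{2I(z_i;p)}\le\frac{\sqrt{2k}}L.$$

Averaging over $(x,A)$ proves (a), since $L\to\infty$.

For (b), let $\chi$ be continuous with $|\chi|\le1$. The factor $\chi(p_i)1_B(z_i)$ is constant on each cell of $p$. Therefore

$$\big|E[(d_{\iota b}-p_{\iota b})\,\chi(p_\iota)\,1_B(z_\iota)]\big|\le\frac{E\,\mathrm{cal}(p)}n\le\frac{4k}L.$$

By (a), the integral in (4.1) with respect to $\nu_n$ tends to zero. Its integrand is continuous, so every limit point satisfies (4.1). Each $\nu_n$ has the required first marginal, and hence so does every limit point. □

Conversely, any calibrated release can be used as a defence.

**Lemma 8.** *For every calibrated release $C$ and all $n,\tau$, there is a stateless curator with perturbation $\tau$ that has the following property. It draws $C_1,\dots,C_n$ so that the triples $(x_i,z_i,C_i)$ are independent copies of $(X,Z,C)$. Against any adversary making at most $t$ queries, except with probability $2te^{-2\tau^2/n}$, it answers every query $(b,q)$ asked with $\sum_{i\in q}C_{ib}$.*

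*Proof.* By condition 1, the curator can draw $C_i$ from $x_i$. Let $A_b(q)=\sum_{i\in q}C_{ib}$ if this is within $\tau$ of the true answer, and let $A_b(q)$ be the true answer otherwise.

Consider the ideal interaction in which the answer is always $\sum_{i\in q}C_{ib}$. Condition on all pairs $(C_i,z_i)$ and on the adversary's coins. The ideal queries are then fixed. The $d_i$ are independent, with means $C_i$ by condition 2. By Hoeffding's inequality, each ideal answer is off by more than $\tau$ with probability at most $2e^{-2\tau^2/n}$. If none is, the real and ideal interactions coincide. □

**Theorem 9.** *Let $\mathcal P$ be any population with $k$ queried attributes.*

*(a) If $\tau\in o(n)$, the polynomial-time adversary M has error at most $\mathcal E(\mathcal P)+o(1)$, uniformly over stateless curators with perturbation $\tau$.*

*(b) For all $n$ and $\tau$, there is a stateless curator with perturbation $\tau$ against which every adversary making at most $t$ queries, whatever its running time, has error at least $\mathcal E(\mathcal P)-2kte^{-2\tau^2/n}$.*

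*In particular, if $\tau\in\omega(\sqrt{n\log n})\cap o(n)$, the optimal limiting error of polynomial-time adversaries against stateless curators is exactly $\mathcal E(\mathcal P)$.*

*Proof.* (a) Otherwise there are $\epsilon>0$ and curators for which the error $\int\|\delta-c\|^2d\nu_n$ exceeds $\mathcal E(\mathcal P)+\epsilon$ for infinitely many $n$. Since $\Omega$ is compact, a subsequence of these $\nu_n$ converges weakly to some $\nu$. By Lemma 7, $\nu\in\Gamma$. But $\int\|\delta-c\|^2d\nu\ge\mathcal E(\mathcal P)+\epsilon$, a contradiction.

(b) Apply Lemma 8 to a release attaining $\mathcal E(\mathcal P)$. In the ideal interaction, the output depends only on the pairs $(C_i,z_i)$ and independent coins. The conditional mean of $d_i$ given these is $C_i$, so the ideal error is at least $E\|D-C\|^2$. On the event that the interactions differ, the squared error per record changes by at most $k$. □

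The same releases are optimal for other measures of error. Let $\mathcal G$ be a countable set of guesses, and let $\lambda(X,g)\in[0,1]$ be a measurable loss. The adversary now outputs $g_1,\dots,g_n\in\mathcal G$, and its *$\lambda$-error* is $\frac1n\sum_iE\lambda(x_i,g_i)$. Define

$$\mathcal E_\lambda(\mathcal P)=\sup_{C\text{ calibrated}}\ \inf_f\ E\,\lambda\big(X,f(C,Z)\big),$$

where $f$ ranges over measurable decision rules. For $k=1$ and rational guesses, the losses $|D-g|$ and $1[|D-g|\ge\gamma]$ give the $l_1$ distance and the function $dist_\gamma$ of [14]. The loss may also concern attributes that cannot be queried.

**Theorem 10.** *Fix $\mathcal P$ and $\lambda$.*

*(a) For every $\epsilon>0$ there is a polynomial-time adversary, depending on $\mathcal P,\lambda,\epsilon$, with the following property. If $\tau\in o(n)$, its $\lambda$-error is at most $\mathcal E_\lambda(\mathcal P)+\epsilon+o(1)$, uniformly over stateless curators with perturbation $\tau$.*

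*(b) For all $n$ and $\tau$, some stateless curator with perturbation $\tau$ forces $\lambda$-error at least $\mathcal E_\lambda(\mathcal P)-2te^{-2\tau^2/n}$ on every adversary making at most $t$ queries.*

*Proof.* Append the functions $\lambda(\cdot,g)$ to $Y$, and call the new coordinates $\lambda_g$. Say that a randomized rule $\pi$ is *simple* if it reads finitely many bits of $Z$, uses finitely many guesses, and chooses them with probabilities continuous in $C$. Simple rules form a convex set. The risk of such a rule is

$$r(\nu,\pi)=\sum_{B,g}\int\pi(g\mid c,B)\,\lambda_g\,w_B\,d\nu,$$

where $B$ ranges over the finite partition given by the bits read.

Any measurable rule can be approximated in $L^1$ of the law of $(C,Z)$ by simple rules. Hence, for $\nu\in\Gamma$, the quantity $\inf_\pi r(\nu,\pi)$ equals the inner infimum in the definition of $\mathcal E_\lambda$.

We use the following case of Fan's minimax theorem [8]. Suppose that $\Gamma$ is compact and convex, that $\pi$ ranges over a convex set, and that $r$ is affine in each variable and continuous in the first. Then $\inf_\pi\max_\nu r=\max_\nu\inf_\pi r$. These hypotheses hold here, so both sides equal $\mathcal E_\lambda(\mathcal P)$.

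For (a), choose a simple $\pi$ with $\max_{\nu\in\Gamma}r(\nu,\pi)<\mathcal E_\lambda(\mathcal P)+\epsilon$. By uniform approximation, its probabilities can be taken piecewise linear with rational data. Run M and apply $\pi$ to each $(p_i,z_i)$. By Lemma 7(a), the $\lambda$-error against any sequence of curators is $r(\nu_n,\pi)+o(1)$. The subsequence argument of Theorem 9 completes the proof.

For (b), apply Lemma 8 to a maximizing release. Given $(C_i,z_i)$, the record $x_i$ is independent of all other pairs. So every guess in the ideal interaction has expected loss at least $\mathcal E_\lambda(\mathcal P)$. □

We now evaluate $\mathcal E(\mathcal P)$. Let $C$ be calibrated, and let $m(X)=E[f(Z)\mid X]$ for a bounded real function $f$. The two conditions of Definition 4 give

$$\mathrm{Cov}(D_b,m(X)\mid C)=E[(D_b-C_b)f(Z)\mid C]=0. \tag{4.2}$$

**Corollary 11.** *Let $S=W(\cdot\mid X)$, and let $f$ be any bounded measurable function with values in $\mathbb R^k$. Then*

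$$E\|D-E[D\mid S]\|^2\ \le\ \mathcal E(\mathcal P)\ \le\ E\big\|D-E[f(Z)\mid X]\big\|^2.$$

*Proof.* Given $S$, the variables $X$ and $Z$ are independent. Thus $E[D\mid S,Z]=E[D\mid S]$, and $E[D\mid S]$ is a calibrated release. For the upper bound, put $m=E[f(Z)\mid X]$. For any calibrated $C$, (4.2) and $E[D\mid C]=C$ give $E\langle D-C,C-m\rangle=0$. Hence $E\|D-m\|^2=E\|D-C\|^2+E\|C-m\|^2$. □

The upper bound is the squared bias of the estimator $f(Z)$. Its variance gives the curator no protection.

**Corollary 12.** *Suppose that $X=D$.*

*(a) Let $k=1$, and suppose that $m(D)=E[f(Z)\mid D]$ is nondecreasing for some bounded $f$. Then $\mathcal E(\mathcal P)\le E\,\mathrm{Var}(D\mid m(D))$, with equality if $m(D)$ determines $W(\cdot\mid D)$. If $m$ is strictly increasing, then $\mathcal E(\mathcal P)=0$.*

*(b) If $D$ is the indicator vector of one of $k$ categories, then $\mathcal E(\mathcal P)=E\|D-E[D\mid S]\|^2$, where $S=W(\cdot\mid D)$.*

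*Proof.* (a) Let $C$ be calibrated, and let $D,D'$ be conditionally independent copies given $C$. The product $(D-D')(m(D)-m(D'))$ is nonnegative, and by (4.2) it has mean zero. Thus $m(D)=m(D')$ almost surely, so $m(D)$ is a function of $C$. It follows that

$$E(D-C)^2=E\,\mathrm{Var}(D\mid C)\le E\,\mathrm{Var}(D\mid m(D)).$$

If $m(D)$ determines $S$, the two determine each other, and Corollary 11 gives equality.

(b) For indicator vectors, condition 2 implies that $D$ and $Z$ are independent given $C$. By condition 1, the law of $Z$ given $(D,C)$ is $S$. So $S$ is the law of $Z$ given $C$, which is a function of $C$. This gives the upper bound, and Corollary 11 gives the lower bound. □

If $Z=D+N$ for any independent real noise $N$, then $f=\arctan$ makes $m$ strictly increasing. So M reconstructs the database with vanishing error from any perturbation $o(n)$.

For a contrast, let $D$ be uniform on $[0,1]$. If $Z$ is the indicator of $D>\frac12$, flipped with any probability below $\frac12$, then $\mathcal E(\mathcal P)=\frac1{48}$. If $Z$ is a bit with $P[Z=1\mid D]=\frac12+10^{-6}D$, then $\mathcal E(\mathcal P)=0$. The form of the dependence matters in the limit, while its strength does not.

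**Corollary 13.** *Let $0<\alpha<\frac12$ and $0\le\beta\le\frac12$. Let $D$ be a uniform bit, let $Z$ be $D$ flipped with probability $\alpha$, and let $R$ be $Z$ flipped independently with probability $\beta$. If $X=(D,R)$, then $\mathcal E(\mathcal P)=0$ for $\beta>\alpha$, and $\mathcal E(\mathcal P)\ge\alpha/4$ for $\beta\le\alpha$.*

*Proof.* Given $R=D$, the odds that $Z=D$ are $(1-\alpha)(1-\beta):\alpha\beta$. Given $R\ne D$, they are $(1-\alpha)\beta:\alpha(1-\beta)$.

If $\beta>\alpha$, both odds favour $Z=D$. So $m(X)=P[Z=1\mid X]$ is above $\frac12$ when $D=1$ and below $\frac12$ when $D=0$. The covariance in (4.2) can then vanish only if $D$ is determined by $C$, which forces $C=D$.

If $\beta\le\alpha$, put $\theta=(\alpha-\beta)/(1-\alpha-\beta)\in[0,1]$. Release $C=\frac12$ whenever $R\ne D$, and with probability $\theta$ when $R=D$. Otherwise release $C=D$. Then

$$P[Z=D,\,C=\tfrac12]-P[Z\ne D,\,C=\tfrac12]=(\beta-\alpha)+\theta(1-\alpha-\beta)=0.$$

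By symmetry under flipping all three bits, $E[D\mid C=\frac12,Z]=\frac12$. So $C$ is calibrated, and its error is at least $\frac14P[R\ne D]\ge\alpha/4$. □

For $0<\beta<\alpha$, the four values of $m(X)$ are distinct, so the lower bound of Corollary 11 is zero. Optimizing over all calibrated releases is therefore needed even for binary attributes.

## 5 Concluding remarks

**Utility.** Accuracy on all $2^n$ subsets is not essential. Given arbitrary functions $A_b$, truncate their errors at $\tau$. The runs of M on the original and truncated functions agree until an inaccurate answer occurs. So Theorems 9(a) and 10(a) also hold for stateless curators whose answers to the adversary's actual queries are all accurate with probability $1-o(1)$. Under that requirement, the curator of Lemma 8 can simply publish $C_1,\dots,C_n$. For these losses and this range of $\tau$, stateless output perturbation thus protects no better than the best calibrated synthetic table.

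**State and adaptivity.** Both assumptions are needed. Let $\tau\in\omega(\sqrt{n\log n})\cap o(n)$, and let the number $t$ of queries be polynomial.

A curator with memory can follow the iterative method of [11]. It answers from a working table, initially zero. While the answer to the current query is off by more than $\tau$, it shifts the queried entries by $\tau/n$ in the direction of the true sum. Each shift lowers the squared distance to $d$ by at least $\tau^2/n$, so there are at most $kn^2/\tau^2$ shifts. Given $z$ and the adversary's coins, the times and signs of the shifts determine the transcript. Its entropy is therefore at most $(kn^2/\tau^2)\ln(2t+1)=o(n)$.

Against a non-adaptive adversary, a stateless curator can add independent $N(0,s^2)$ noise to every entry, with $s\to\infty$ and $s\sqrt{n\log n}=o(\tau)$. It answers from the noisy table as in Lemma 8. With probability $1-o(1)$ all answers come from this table, which carries at most $kn/(2s^2)=o(n)$ information about $d$.

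In both cases, (2.2) and Pinsker's inequality show that the error is at least $E\|D-E[D\mid Z]\|^2-o(1)$, which an adversary who knows $\mathcal P$ achieves without any queries. The gap between $E\|D-E[D\mid Z]\|^2$ and $\mathcal E(\mathcal P)$ is thus the exact cost of answering adaptive queries without memory.

**What remains open.** Our theorems concern expected error for a fixed population, and the compactness argument gives no general rate of convergence. We have not optimized the number of queries. The upper bounds remain valid for dependent, identically distributed $x_i$, provided that the $z_i$ are drawn independently from $W(\cdot\mid x_i)$, but Lemma 8 uses independence of the individuals. We do not know the exact error for dependent individuals, or when $\tau$ is a fixed positive fraction of $n$.

## 6 Appendix

*Proof of Lemma 5.* Define $h(y)=2E_{q\sim y}F(q)$ on $[-1,1]^n$. This function is affine in each coordinate, and

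$$\Big|h(y)-\sum_iv_i-\langle v,y\rangle\Big|\le2\tau. \tag{6.1}$$

Its partial derivative $\partial_ih(y)=E_{q\sim y}[F(q\cup\{i\})-F(q\setminus\{i\})]$ does not depend on $y_i$.

We first analyze the *exact* version of S, which uses $g_i=\partial_ih(y)$ in place of $\hat g_i$. Let $c^*$ be its output. Let $s_i$ be the sign drawn at step $i$, and let $u_i=\mathrm{clip}(\rho g_i)$ be its mean. Put

$$V_i=(s_1,\dots,s_{i-1},\sigma_{i+1},\dots,\sigma_n),\qquad \mu_i=E[\sigma_i\mid V_i].$$

Both $g_i$ and $u_i$ are functions of $V_i$, and $E[s_i\mid V_i]=u_i$. The number $\mu_i$ may differ from $\rho\phi_i$, because the earlier steps depended on $\sigma_i$.

*Step 1: the change in $h$.* Step $i$ changes $h(y)$ by exactly $(s_i-a\sigma_i)g_i$. Summing and using (6.1),

$$\sum_i(s_i-a\sigma_i)g_i=h(s)-h(a\sigma)\le\langle v,s-a\sigma\rangle+4\tau.$$

This is where statelessness enters, since the same $h$ appears at every step. Taking expectations gives

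$$\sum_iE[(u_i-a\mu_i)g_i]\le E\langle v,u\rangle-a\rho\langle v,\phi\rangle+4\tau. \tag{6.2}$$

We claim that $(u_i-a\mu_i)g_i\ge(u_i-a\mu_i)u_i/\rho$. If $|\rho g_i|\le1$, this is an equality. Otherwise $u_i$ is the sign of $g_i$. Then both $u_i-a\mu_i$ and $g_i-u_i/\rho$ have the sign of $g_i$, so their product is nonnegative. Thus (6.2) implies

$$\frac1\rho\big(E\|u\|^2-aE\langle\mu,u\rangle\big)\le E\langle v,u\rangle-a\rho\langle v,\phi\rangle+4\tau. \tag{6.3}$$

*Step 2: the change in entropy.* Step $i$ turns the sign vector $(V_i,\sigma_i)$ into $(V_i,s_i)$. Its entropy changes by

$$H(s_i\mid V_i)-H(\sigma_i\mid V_i)=E[\ell(\mu_i)-\ell(u_i)].$$

These changes add up to $H(s)-H(\sigma)$. We have $H(s)\le n\ln2$, and $H(\sigma)\ge n\ln2-\rho^2n$ by (2.1). Hence $\sum_iE\ell(\mu_i)\le\rho^2n+\sum_iE\ell(u_i)$. Using (2.1) again,

$$E\|\mu\|^2\le2\rho^2n+2E\|u\|^2. \tag{6.4}$$

*Step 3: combining the two.* Since $a\mu_iu_i\le u_i^2/4+a^2\mu_i^2$ and $a\le\frac14$, inequality (6.4) gives

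$$aE\langle\mu,u\rangle\le\tfrac12E\|u\|^2+2a^2\rho^2n.$$

Substitute this in (6.3), divide by $\rho$, and write $\tilde u=u/\rho$:

$$E\big[\langle v,\tilde u\rangle-\tfrac12\|\tilde u\|^2\big]\ge a\langle v,\phi\rangle-2a^2n-\frac{4\tau}\rho. \tag{6.5}$$

The expression in brackets equals $\frac12(\|v\|^2-\|v-\tilde u\|^2)$. Because $\rho\le1$, we have $c^*_i=\mathrm{clip}(\tilde u_i)$. Because $v\in[-1,1]^n$, it follows that $\|v-c^*\|\le\|v-\tilde u\|$. So (6.5) holds with $c^*$ in place of $\tilde u$. In particular,

$$E\langle v,c^*\rangle\ge a\langle v,\phi\rangle-2a^2n-\frac{4\tau}\rho. \tag{6.6}$$

*Step 4: sampling error.* Couple S with its exact version by using the same $\sigma$, and the same uniform random variables to draw the signs. Each difference $F(q\cup\{i\})-F(q\setminus\{i\})$ lies within $2\tau$ of $v_i$. Conditionally on any history in which the two runs have the same $y$ before step $i$, we therefore have

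$$E|\hat g_i-g_i|\le\frac{2\tau}{\sqrt{4n^4}}=\frac\tau{n^2}.$$

The two signs drawn at that step then differ with probability at most $\tau/(2n^2)$. Consequently

$$E|c_i-c_i^*|\le\frac\tau{n^2}+2(i-1)\frac\tau{2n^2}\le\frac\tau n.$$

Thus $E\langle v,c\rangle\ge E\langle v,c^*\rangle-\tau$. Since $\tau\le\tau/\rho$, the lemma follows from (6.6). □
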